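\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[page]{appendix}
\usepackage{fullpage}

\newcommand{\Size}{\textit{Size}}
\newcommand{\MEC}{\textit{MEC}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\textbf{Counting Markov Equivalent DAGs in Time\\ Nearly Linear in the Number of Variables\\ and Subquadratic in the Degree}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional independence relations determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class, and the size of this class measures what remains to be learned. Ghassami, Salehkaleybar, Kiyavash and Zhang computed the size in time $O(p^{\Delta+2})$ for graphs with $p$ vertices and maximum degree $\Delta$. Later algorithms are polynomial for all degrees, but their worst-case bounds are at least cubic in $p$, even when arithmetic on long integers has unit cost. In this paper, we compute the exact size deterministically with $p\,\Delta^{25/16+\eps}\log^{O(1)}p$ \emph{bit} operations, for every fixed $\eps>0$. This is $O(p^{2.57})$ on all graphs, and it is optimal up to logarithmic factors when the degree is polylogarithmic. The exponent $25/16$ uses recent bounds for rectangular matrix multiplication; earlier bounds give $1.63$. Our approach works with ratios of counts along a clique tree, whose length depends only on the degree. We also give an algorithm with $2^{O(k)}p\log^{O(1)}p$ bit operations for chain components with cliques of size at most $k$ and arbitrary degrees.
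\end{abstract}

\section{Introduction}
\label{sec:intro}

Causal relations among a set of variables are often modeled by a directed acyclic graph (DAG). Different DAGs can encode the same conditional independencies, in which case they are called Markov equivalent. Structure learning from observational data therefore usually returns a Markov equivalence class (MEC), represented by its essential graph \cite{verma,andersson}. The number of DAGs in the class quantifies the remaining uncertainty. It is also needed, often many times over, in experiment design and in the estimation of causal effects \cite{ghassami,wbl}.

He, Jia and Yu \cite{he} computed the size of a MEC by splitting it according to the root vertex. Ghassami et al.\ \cite{ghassami} carried out this recursion on a clique tree and proved the bound $O(p^{\Delta+2})$, where $p$ is the number of vertices and $\Delta$ is the maximum degree. Talvitie and Koivisto \cite{talvitie} gave an algorithm with $O(k!\,2^kk^2p)$ arithmetic operations, where $k$ is the size of the largest undirected clique. Ganian, Hamm and Talvitie \cite{ganian} obtained polynomial time on a class that includes the interval graphs. The first polynomial algorithm for all inputs is Clique-Picking, due to Wien\"obst, Bannach and Li\'skiewicz \cite{wbl}. On a chain component with $m$ maximal cliques and edge set $E$ it takes $O(m^2(p+|E|))$ operations, which is $O(p^3\Delta)$. Liu, He and Guo \cite{liu} reduced the cost to cubic in $m$ by reusing work between different root cliques; note that $m$ can be $p-1$. These bounds charge one unit for an arithmetic operation, although the counts can have $\Theta(p\log p)$ bits.

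In this paper, we give faster algorithms, and we charge for every bit. Throughout, $\Ot$ hides a fixed power of $\log p$. There are two results.

{\bf (a) Dependence on the degree:} In Section \ref{sec:count}, we compute the size of a MEC in time $\Ot(p\,\Delta^{25/16+\eps})$ (Theorem \ref{thm:main} and Corollary \ref{cor:main}). Thus the exponent of $p$ in the bound of \cite{ghassami} drops from $\Delta+2$ to $1$, at the price of a factor that is subquadratic in $\Delta$. With no assumption on the degree, the time is $O(p^{2.57})$.

{\bf (b) Dependence on the clique size:} In Section \ref{sec:clique}, we compute the size in time $2^{O(k)}\Ot(p)$ (Theorem \ref{thm:clique}). This removes the factorial from the bound of \cite{talvitie}, and the bound remains nearly linear in $p$ when bit operations are counted.

Both results start from a linear relation between the numbers of DAGs that begin with given cliques. For (a), we show that the ratio of two such numbers has only $O(\Delta\log(\Delta+1))$ bits if the cliques intersect. We then group the relations so that each group can be evaluated by a few rectangular matrix products. The main difficulty is to do this at a total cost linear in $p$, since small separators can overlap in an arbitrary pattern and the relations depend on each other.

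The closest earlier work is \cite{wbl}. We take from it the idea of placing a whole clique first, the observation that the order inside this clique does not affect the rest of the graph, and the notion of a flower. Passing information between adjacent root cliques is the idea of \cite{liu}. Adding over cliques and subtracting over separators is classical for decomposable models \cite{lauritzen}. We also use several standard algorithmic devices: centroid decomposition, greedy hitting sets, cutting long integers into digits to obtain a matrix product (as in \cite{storjohann}), dyadic scheduling of an online computation \cite{fischer}, and elimination along separators \cite{lrt}.

\section{Definitions and Problem Description}
\label{sec:desc}

A v-structure is an induced subgraph $a\rightarrow b\leftarrow c$. Markov equivalence of two DAGs means that their skeletons and their v-structures coincide \cite{verma}. The essential graph $G^*$ of a MEC has the common skeleton, with an edge directed exactly when all members agree on it. Its chain components are the connected components formed by its undirected edges. Each of them is an undirected connected chordal graph (UCCG).

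For an undirected graph $G$, let $\MEC(G)$ be the set of its acyclic orientations with no v-structure, and let $\Size(G)=|\MEC(G)|$. The chain components are oriented independently \cite{andersson,he}, so the size of the class represented by $G^*$ is
\begin{equation}
\label{eq:prod}
\Size(G^*)=\prod_{G\text{ chain component of }G^*}\Size(G).
\end{equation}
The problem is to output this integer in binary, given the adjacency lists of $G^*$. We assume $\Delta\ge1$. Time means the number of bit operations on a random access machine. We need two facts about arithmetic.

\begin{proposition}[\cite{schonhage,brent}]
\label{prop:arith}
Products, quotients and greatest common divisors of $b$-bit integers can be computed in time $b\log^{O(1)}b$. Given a rational $\xi$ and a positive integer $M$, both of $O(b)$ bits, at most one fraction with denominator at most $M$ lies at distance less than $1/(2M^2)$ from $\xi$. If it exists, it can be found in the same time from the continued fraction of $\xi$.
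\end{proposition}

Let $\omega(a,b,c)$ be the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix in characteristic zero. This function is symmetric, homogeneous, continuous and convex. It is at least the sum of any two arguments, with equality if the third is zero \cite{lotti,bcs}.

For fixed $\eps>0$, the corresponding product of integer matrices with $\beta$-bit entries takes time $\Ot(\beta n^{\omega(a,b,c)+\eps})$, uniformly for $a,b,c\in[0,2]$ and $n,\beta\le p^{O(1)}$. Indeed, by rounding the shape up to a finite grid, we need only finitely many recursive bilinear algorithms. Their coefficients can be taken rational, since the exponents are invariant under field extension. After denominators are cleared, the $O(\log n)$ levels of recursion lengthen the entries by $O(\log n)$ bits.

\begin{proposition}
\label{prop:mm}
(i) \cite{uznanski,amanov,li} For $\kappa\ge1/2$, we have $\omega(1,\kappa,1)\le1+\kappa+1/(4\kappa)$.\\
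(ii) \cite[Table 1]{alman} For $\kappa=0.4,\ 0.7,\ 0.8,\ 2$, the exponent $\omega(1,\kappa,1)$ is at most $2.0093$, $2.1528$, $2.2207$, $3.2501$, respectively.
\end{proposition}

Part (i) comes from recent preprints that extend the bound $\omega(1,1,1)\le9/4$ of \cite{openai}. Proposition \ref{prop:mm} is used only to obtain the numerical exponents in Corollary \ref{cor:main}.

\section{Calculating the Size of a MEC}
\label{sec:count}

In this section, we first express the size through short ratios attached to the edges of a tree, and then show how to compute these ratios. Proofs are deferred to the appendices. The empty set counts as a clique.

\begin{definition}[Initial clique]
A clique $Y$ is \emph{initial} in $D\in\MEC(G)$ if no edge of $D$ enters $Y$ from outside. We write $W_G(Y)$, or $W(Y)$, for the number of $D\in\MEC(G)$ in which $Y$ is initial and is oriented according to one prescribed linear order.
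\end{definition}

In particular, $W(\emptyset)=\Size(G)$, and $W(\{v\})$ is the size of the $v$-rooted sub-class of \cite{he,ghassami}.

\begin{lemma}
\label{lem:basic}
Let $G$ be a UCCG.\\
(i) For every clique $Y$, the number $W(Y)$ is positive and does not depend on the prescribed order.\\
(ii) Suppose that $G$ is the union of two induced subgraphs $G_1,G_2$ whose common vertices form a clique $S$. Then $W_G(Y)=W_{G_1}(Y)\,W_{G_2}(S)$ for every clique $Y$ with $S\subseteq Y\subseteq V(G_1)$.
\end{lemma}

From now on, $G$ is a UCCG. It has at most $|V(G)|$ maximal cliques. In linear time, they can be arranged in a \emph{clique tree}, in which the cliques containing any given vertex form a subtree \cite{blair}. We subdivide each edge $KK'$ of this tree by a \emph{separator node} with label $K\cap K'$, and call the resulting tree $T$. Its other nodes are called \emph{clique nodes}. All labels are nonempty, because $G$ is connected. We use the same symbol for a node and its label, although different separator nodes may have equal labels. Set $\sgn(X)=1$ for clique nodes and $\sgn(X)=-1$ for separator nodes. For every clique $Y$, the nodes containing $Y$ form a nonempty subtree $T_Y$. We write $T_v$ for $T_{\{v\}}$.

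\begin{definition}[Flower]
For a clique $Y$, a \emph{$Y$-flower} is a connected component of the subgraph of $T$ induced by the nodes that strictly contain $Y$.
\end{definition}

\begin{theorem}
\label{thm:rec}
For every clique $Y$ and every $Y$-flower $R$,
\begin{equation}
\label{eq:rec}
W(Y)=\sum_{X\in R}\sgn(X)\,(|X|-|Y|)!\;W(X).
\end{equation}
\end{theorem}

Each edge $e$ of $T$ joins a separator node $S_e$ to a clique node $K_e\supsetneq S_e$. Let $R_e$ be the $S_e$-flower that contains $K_e$, and define the \emph{ratio} $q_e=W(S_e)/W(K_e)$. Theorem \ref{thm:rec} gives
\begin{equation}
\label{eq:ratio}
q_e=\sum_{X\in R_e}\sgn(X)\,(|X|-|S_e|)!\;\frac{W(X)}{W(K_e)}.
\end{equation}
Here $W(X)/W(K_e)$ is a product of factors $q_f^{\pm1}$ along a path in $R_e$, and every edge $f$ of $R_e$ has $S_f\supsetneq S_e$. Hence \eqref{eq:ratio} determines all the ratios, in order of non-increasing $|S_e|$.

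Let $d$ be the least power of $4$ that exceeds $\Delta$. The next two lemmas show that the ratios are short and that they are all we need.

\begin{lemma}
\label{lem:short}
For every vertex $v$, the tree $T_v$ has fewer than $2d$ nodes. For $X,X'\in T_v$, the number $W(X)/W(X')$ is a quotient of two positive integers that are at most $d!$.
\end{lemma}

\begin{lemma}
\label{lem:assemble}
Root $T$ at a clique node $K_0$, and let $e(K)$ be the edge from a clique node $K\ne K_0$ to its parent. Then
\begin{equation}
\label{eq:size}
\Size(G)=\Big(\prod_{K\neq K_0}q_{e(K)}\Big)\sum_{X\in T}\sgn(X)\,|X|!\;\frac{W(X)}{W(K_0)}.
\end{equation}
Given the ratios in lowest terms, this can be evaluated in time $\Ot(d\,|V(G)|)$.
\end{lemma}

\begin{example}
Let $G$ have the maximal cliques $K_0=\{1,2,3\}$, $K_1=\{2,3,4\}$ and $K_2=\{3,5\}$. Take for $T$ the path $K_0,S,K_1,S',K_2$, where $S=\{2,3\}$ and $S'=\{3\}$. The $S$-flowers are $\{K_0\}$ and $\{K_1\}$, so $W(K_0)=W(S)=W(K_1)$. The $S'$-flower $\{K_0,S,K_1\}$ gives $W(S')=(2!-1!+2!)W(K_0)=3W(K_0)$, and the $S'$-flower $\{K_2\}$ gives $W(K_2)=W(S')$. The product in \eqref{eq:size} equals $1$. Therefore $\Size(G)=3!-2!+3!-1!\cdot3+2!\cdot3=13$.
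\end{example}

\begin{remark}
Each sum in \eqref{eq:ratio} has fewer than $2d$ terms, of $O(d\log d)$ bits each, and $R_e$ can be found by inspecting $T_v$ for one $v\in S_e$. Direct evaluation therefore computes the size in time $\Ot(p\Delta^2)$, with no matrix multiplication.
\end{remark}

\subsection{Algorithm}
\label{sec:alg}

To go below $\Delta^2$ per edge, we evaluate many of the sums together. For this they must use the same numbers, their factorials must be close to each other, and their flowers must lie in a common small set of nodes. We arrange these three properties in turn.

\paragraph{Common normalization.}
Take a centroid decomposition of $T$: choose a node whose removal leaves components of at most half the size, remove it, and recurse on the components. Let $U_Z$ be the subtree in which the node $Z$ is chosen. Every node lies in $O(\log p)$ of these subtrees. Let $C_Z$ be the set of nodes of $U_Z$ that share a vertex with $Z$. It is a subtree containing $Z$. For an edge $e$, let $Z_e$ be the first node of $R_e$ to be chosen. Since $R_e$ is connected and all its nodes contain $S_e\neq\emptyset$, we have
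\[
S_e\subsetneq Z_e\qquad\text{and}\qquad R_e\subseteq C_{Z_e}.
\]
Let $B$ be the least integer with $2^B\ge4d\,(d!)^3$. For $X\in C_Z$ and for an edge $e$, define
\begin{equation}
\label{eq:y}
a_Z(X)=\Big\lfloor 2^B\,\frac{W(X)}{W(Z)}\Big\rfloor,
\qquad
y_e=\sum_{X\in R_e}\sgn(X)\,(|X|-|S_e|)!\;a_{Z_e}(X).
\end{equation}
By Lemma \ref{lem:short}, these integers have $O(d\log d)$ bits. We will recover $q_e$ exactly from $y_e$, so rounding errors do not accumulate.

\paragraph{Windows.}
Partition $\{1,\dots,d-1\}$ into \emph{windows} $[\ell,\ell+h)$ of two kinds: those with $\ell=h=2^i<\sqrt d$, and those with $h=\sqrt d$ and $\ell=j\sqrt d$ for $1\le j<\sqrt d$. Summing over all windows,
\begin{equation}
\label{eq:windows}
\sum h/\ell=O(\log d),\qquad\sum1/h\le3.
\end{equation}
Fix $\eps>0$ and a rational $\rho\in[0,1]$, and put
\begin{equation}
\label{eq:gamma}
\gamma=\max\big\{\omega(\tfrac12,1,\tfrac12),\ \ \omega(\rho,1,1)-\rho,\ \ \omega(1+\rho,1+\rho,1)-1-\rho\big\}.
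\end{equation}
For a window of width $h$, let $g=(d/h^2)^\rho$. We use two cost functions, each on its own range of positive integers $r,c$:
\[
\Phi_1(r,c)=\Big(r+\frac ch\Big)d^{\gamma+\eps}\quad(c\le dg),
\qquad
\Phi_2(r,c)=\Big(r+\frac{chg}{d}\Big)d^{\gamma+\eps}\quad(c\le2d).
\]
Both are linear in $(r,c)$. In the next two lemmas, $\Phi$ is either one of them, with $c$ in its range.

\begin{lemma}
\label{lem:shape}
Consider a product of integer matrices whose three dimensions are $r$, $c$ and $O(d/h)$, in any order. The factors and the result have $O(\Phi(r,c)/h)$ entries. If the entries of the factors have $\beta\le p^{O(1)}$ bits, the product can be computed in time $\Ot(\beta\,\Phi(r,c)/h)$.
\end{lemma}

\begin{definition}[Block]
Fix a node $Z$ and a window. A \emph{block} consists of a set $I$ of edges $e$ with $Z_e=Z$ and $|S_e|$ in the window, called its rows, and a set $J\subseteq C_Z$, called its columns. To \emph{evaluate} it is to compute, for each $e\in I$, the part of the sum $y_e$ that comes from $X\in R_e\cap J$.
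\end{definition}

\begin{lemma}
\label{lem:block}
After preprocessing in time $\Ot(d\,|V(G)|)$, which also finds all $Z_e$ and $C_Z$, a block with $r$ rows and $c$ columns can be evaluated in time $\Ot(\Phi(r,c))$, given the values $a_Z(X)$ of its columns.
\end{lemma}

\paragraph{Batches.}
For a node $Z$ and a window, let $F$ be the set of all edges $e$ with $Z_e=Z$ and $|S_e|$ in the window. If $F\ne\emptyset$, we distribute it among large blocks, called \emph{batches}.
\begin{enumerate}
\item If $|C_Z|\le dg$, we form one batch, with rows $F$ and columns $C_Z$. Its cost function is $\Phi_1$.
\item Otherwise, we repeatedly choose a vertex $v\in Z$ that lies in $S_e$ for the largest number of remaining edges $e\in F$. We remove these edges and make them the rows of a batch with columns $C_Z\cap T_v$. Its cost function is $\Phi_2$.
\end{enumerate}
In both cases, the columns of the batch of $e$ include all of $R_e$.

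\paragraph{Schedule.}
A batch cannot be evaluated at once, because the values of its columns may depend on its own rows. We process all edges of $T$ in one fixed order of non-increasing $|S_e|$. The value $a_Z(X)$ is \emph{available} once all edges on the path from $Z$ to $X$ have been processed.

Let $e_1,\dots,e_r$ be the rows of a batch, in processing order. For a column $X$, let $\tau(X)$ be the least $i$ such that $a_Z(X)$ is available before $e_i$ is processed; discard $X$ if there is no such $i$. Partition $\{\tau(X),\dots,r\}$ into $O(\log p)$ dyadic intervals. For every dyadic interval that occurs, we \emph{schedule} one block. Its rows are those indexed by the interval, and its columns are those whose partition uses the interval. The schedule does not depend on any numerical value, so it is prepared in advance. Algorithm \ref{alg:size} collects the steps.

\begin{algorithm}[t]
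\caption{MEC Size from Ratios}
\label{alg:size}
\begin{algorithmic}[1]
\State {\bf Input:} Essential graph $G^*$.
\For{each chain component $G$ of $G^*$}
\State Build $T$, its centroid decomposition, the batches and the schedule.
\State Set $y_e=0$ for all edges $e$, and $a_Z(Z)=2^B$ for all nodes $Z$.
\For{each edge $e$ of $T$, in the fixed order}
\State Evaluate the scheduled blocks whose first row is $e$.
\State Add the results to the sums $y_f$ of their rows $f$.
\State Recover $W(S_e)/W(Z_e)$ from $2^{-B}y_e$ by Proposition \ref{prop:arith}, and deduce $q_e$.
\State Compute $W(X)/W(Z)$ and $a_Z(X)$ wherever $a_Z(X)$ has become available.
\EndFor
\State Compute $\Size(G)$ from \eqref{eq:size}.
\EndFor
\State {\bf Return:} the product \eqref{eq:prod}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Fix $\eps>0$ and a rational $\rho\in[0,1]$, and let $\gamma$ be given by \eqref{eq:gamma}. For every essential graph $G^*$ with $p$ vertices and maximum degree $\Delta$, Algorithm \ref{alg:size} computes $\Size(G^*)$ exactly and deterministically with $\Ot(p\,\Delta^{\gamma+\eps})$ bit operations.
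\end{theorem}

\begin{corollary}
\label{cor:main}
The size of a MEC can be computed with $\Ot(p\,\Delta^{25/16+\eps})$ bit operations for every fixed $\eps>0$, and hence with $O(p^{2.57})$ bit operations. Using only part (ii) of Proposition \ref{prop:mm}, the bound is $\Ot(p\,\Delta^{1.63})$.
\end{corollary}

\section{Counting with Bounded Clique Size}
\label{sec:clique}

A DAG in which every variable has few parents has small cliques, but it may have vertices of large degree. In this case the ratios can be long, and we avoid computing all of them. Instead, we regard \eqref{eq:rec} as a homogeneous linear system. If all cliques have at most $k$ vertices, each node of $T$ belongs to at most $2^k$ of the flowers, counted with their cliques $Y$. This lets us extract one prescribed ratio in nearly linear time. Lemma \ref{lem:basic}(ii) then reduces the problem to graphs with at most half as many maximal cliques.

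\begin{theorem}
\label{thm:clique}
Let $G^*$ be an essential graph with $p$ vertices whose chain components have cliques of size at most $k$. Given the chain components, $\Size(G^*)$ can be computed exactly and deterministically with $2^{O(k)}\Ot(p)$ bit operations.
\end{theorem}

\begin{remark}
The chain components of an interventional essential graph are also chordal and are oriented independently \cite{hauser}. Theorems \ref{thm:main} and \ref{thm:clique} therefore hold for interventional MECs as well.
\end{remark}

\section{Conclusion}

We showed that the exact size of a MEC can be computed with $\Ot(p\cdot\min\{\Delta^{25/16+\eps},2^{O(k)}\})$ bit operations from its chain components. The dependence on $p$ is optimal up to logarithmic factors. We do not claim that the exponent of $\Delta$ is optimal. Since $\gamma\ge3/2$, faster matrix multiplication alone cannot take our method below $p\Delta^{3/2}$. The results are theoretical, and we have not run experiments; the direct $\Ot(p\Delta^2)$ evaluation of \eqref{eq:ratio} is the natural version to implement.

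\begin{appendices}

\section{Proof of Lemma \ref{lem:basic}}

(i) Let $Y$ be initial in $D$, and reorient $Y$ according to another linear order. No edge enters $Y$, so a directed cycle would lie inside $Y$ or outside $Y$, and neither is possible. The parents of a vertex of $Y$ lie in the clique $Y$, and the other vertices keep their parents. Hence no v-structure appears. This gives a bijection between the DAGs counted for any two orders, in any undirected graph.

For positivity, root the clique tree at a maximal clique containing $Y$. List $Y$ first, then the rest of this clique, and then the new vertices of the other cliques from top to bottom. The earlier neighbors of a vertex all lie in the highest clique containing it. Orienting the edges along the list therefore gives a member of $\MEC(G)$ in which $Y$ is initial.

(ii) Prescribe an order of $Y$ that begins with $S$. A DAG counted by $W_G(Y)$ restricts to DAGs counted by $W_{G_1}(Y)$ and $W_{G_2}(S)$. Conversely, two such DAGs agree on $S$, and in their union no edge enters $S$ or $Y$. A directed cycle in the union would thus lie in $S$ or avoid $S$. In both cases it would lie in one $G_i$, which is impossible. Each vertex lies in one $G_i$ together with all its parents, so the union has no v-structure. \qed

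\section{Proof of Theorem \ref{thm:rec}}

Let $Q$ be a nonempty subtree of $T$ that contains both neighbors of each of its separator nodes. If it has $a$ separator nodes and $b$ clique nodes, then it has $2a=a+b-1$ edges. Hence
\begin{equation}
\label{eq:euler}
\sum_{X\in Q}\sgn(X)=1.
\end{equation}
This applies to every $T_Y$ and to every flower.

\begin{claim}
\label{cl:one}
If $Y$ is initial in $D\in\MEC(G)$ and $R$ is a $Y$-flower, then the signs of the nodes of $R$ that are initial in $D$ sum to $1$.
\end{claim}

\begin{proof}
We use downward induction on $|Y|$; for a maximal clique there is no flower. Let $H=\bigcup_{X\in R}(X\setminus Y)$. The sets $X\setminus Y$ are nonempty cliques, and those of adjacent nodes are nested. So $G[H]$ is connected.

The DAG $D[H]$ has exactly one source $v$. Indeed, a shortest path in $G[H]$ between two sources would have two consecutive edges pointing to their common vertex, and these would form a v-structure.

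We show that the clique $Y'=Y\cup\{v\}$ is initial. The subtree $T_{Y'}$ meets $R$ and all its nodes strictly contain $Y$, so $T_{Y'}\subseteq R$. Suppose that $u\rightarrow v$ with $u\notin Y$. Every vertex of $Y$ is a parent of $v$, and hence is adjacent to $u$. Thus $Y'\cup\{u\}$ is a clique, and it lies in a node of $T_{Y'}$. This gives $u\in H$, contradicting the choice of $v$.

Next, let $X\in R$ be initial. The first vertex of $X\setminus Y$ in $D$ has all its parents in $Y$, so it equals $v$. Hence all initial nodes of $R$ lie in $T_{Y'}$.

Finally, $T_{Y'}$ is the disjoint union of the nodes with label $Y'$ and the $Y'$-flowers. The nodes with label $Y'$ are initial. In each $Y'$-flower, the signs of the initial nodes sum to $1$ by induction, and the signs of all nodes sum to $1$ by \eqref{eq:euler}. The required sum therefore equals $\sum_{X\in T_{Y'}}\sgn(X)=1$.
\end{proof}

Sum Claim \ref{cl:one} over the $W(Y)$ DAGs in which $Y$ is initial with its prescribed order. A node $X\in R$ has $(|X|-|Y|)!$ linear orders that begin with this order of $Y$. By Lemma \ref{lem:basic}(i), $X$ is therefore initial in exactly $(|X|-|Y|)!\,W(X)$ of these DAGs. This proves \eqref{eq:rec}. \qed

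\section{Proof of Lemma \ref{lem:short}}

Let $G'$ be the UCCG induced by $v$ and its neighbors. It has at most $d$ vertices. Its maximal cliques are the maximal cliques of $G$ that contain $v$, and $T_v$ is a subdivided clique tree of $G'$. So $T_v$ has at most $2d-1$ nodes.

For an edge $e$ of $T_v$ we have $v\in S_e$. Hence $R_e$ lies in $T_v$ and is the same for $G$ and for $G'$. By \eqref{eq:ratio} and downward induction on $|S_e|$, the ratio $q_e$ is also the same for both graphs. Multiplying along a path in $T_v$ gives
\[
W_G(X)/W_G(X')=W_{G'}(X)/W_{G'}(X').
\]
The two integers on the right are positive, and $G'$ has at most $d!$ acyclic orientations. \qed

\section{Proof of Lemma \ref{lem:assemble}}

For a clique node $K$, let $G_K$ be induced by the vertices that occur in $K$ or below it in $T$. For $K\neq K_0$, write $S_K=S_{e(K)}$. Then $G$ is the union of $G_K$ and the graph obtained by deleting $V(G_K)\setminus S_K$, and the common vertices of these two graphs form $S_K$. Lemma \ref{lem:basic}(ii), applied with $Y=S_K$ and with $Y=K$, gives
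\[
q_{e(K)}=W_{G_K}(S_K)/W_{G_K}(K).
\]
Splitting off the branches below a clique node $K$ one at a time, the same lemma gives
\begin{equation}
\label{eq:branches}
W_{G_K}(K)=\prod_{K'}W_{G_{K'}}(S_{K'}),
\end{equation}
where $K'$ ranges over the children of $K$ in the clique tree. Consequently $\prod_{K\ne K_0}q_{e(K)}$ telescopes to $W_G(K_0)$. Now \eqref{eq:size} is Theorem \ref{thm:rec} for $Y=\emptyset$, whose only flower is $T$.

To evaluate the sum, take a closed walk $K_0=X_0,X_1,\dots,X_L$ that traverses each edge of $T$ twice. Put $t_i=W(X_i)/W(X_{i-1})$, which is a ratio or its inverse. Put $c_i=\sgn(X_i)|X_i|!$ at the first visit to a node, and $c_i=0$ at later visits. The sum equals
\[
c_0+t_1\big(c_1+t_2(c_2+\dots+t_Lc_L)\big).
\]
Each map $\xi\mapsto t_i(c_i+\xi)$ is represented by a $2\times2$ integer matrix, whose entries have $O(d\log d)$ bits by Lemma \ref{lem:short}. Multiply these matrices along a balanced binary tree. Each level holds $O(Ld\log d)$ bits, so the time is $\Ot(Ld)$, and $L\le4|V(G)|$. The numerator and denominator of the product in \eqref{eq:size} are computed in the same way. One exact division finishes the computation. \qed

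\section{Proof of Lemma \ref{lem:shape}}

Write $h=d^{\theta/2}$ with $\theta\in[0,1]$, so that $g=d^{(1-\theta)\rho}$. Define
\[
(x,y,z)=\theta\,(\tfrac12,1,\tfrac12)+(1-\theta)\cdot
\begin{cases}
(1+\rho,1+\rho,1)&\text{for }\Phi_1,\\
(\rho,1,1)&\text{for }\Phi_2.
\end{cases}
\]
For $\Phi_1$ we have $d^y=dg$ and $d^{x-y}=1/h$. For $\Phi_2$ we have $d^y=d$ and $d^{x-y}=hg/d$. So in both cases
\[
x\le y,\qquad d^z=d/h,\qquad c\le2d^y,\qquad\Phi(r,c)=(r+c\,d^{x-y})\,d^{\gamma+\eps}.
\]
We claim that
\begin{equation}
\label{eq:convex}
\omega(u,\,u+y-x,\,z)\le\gamma+u-\theta/2\qquad\text{for }0\le u\le x.
\end{equation}
For $u=x$, this follows from convexity and \eqref{eq:gamma}. For $u=0$, the left side equals $y-x+z\le\omega(x,y,z)-x\le\gamma-\theta/2$. Convexity gives the values in between.

Let $t=\max\{r,c\,d^{x-y}\}\ge1$. If $t\le d^x$, write $t=d^u$. Then $r\le d^u$ and $c\le d^{u+y-x}$. By \eqref{eq:convex}, the product takes time
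\[
\Ot(\beta\,d^{\gamma+u-\theta/2+\eps})=\Ot(\beta\,t\,d^{\gamma+\eps}/h).
\]
If $t>d^x$, cut the dimension $r$ into $O(t/d^x)$ parts of size $O(d^x)$, and apply \eqref{eq:convex} with $u=x$ to each part. This gives the same bound. The bound on the number of entries follows in the same way, because $\omega$ is at least the sum of any two of its arguments. \qed

\section{Proof of Lemma \ref{lem:block}}

For nodes $X,X'$, let $\mu(X,X')$ be the least size of a label on the path between them, including its ends. If $X'\in R_e$, then
\begin{equation}
\label{eq:member}
X\in R_e\iff S_e\subseteq X\ \text{ and }\ \mu(X,X')>|S_e|.
\end{equation}
The forward direction holds because $R_e$ is a subtree. Conversely, if both ends of the path contain $S_e$, then all its nodes do, and the condition on $\mu$ makes the containments strict.

\paragraph{Preprocessing.}
For each $Z$, traverse $U_Z$ to find $C_Z$ and to record $\mu(X,Z)$ for all $X\in U_Z$. To find $Z_e$, go through the $O(\log p)$ subtrees $U_Z$ that contain $K_e$, from the largest to the smallest, and stop at the first with $Z\in R_e$. Each test takes time $\Ot(d)$, by \eqref{eq:member} with $X'=K_e$. The total time is $\Ot(d\,|V(G)|)$.

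\paragraph{Finding the terms.}
Consider a block with rows $I$ and columns $J$, for a node $Z$ and a window $[\ell,\ell+h)$. Every $S_e$ with $e\in I$ lies in $Z$, and $|Z|\le d$. The numbers $|S_e\cap X|$ for $e\in I$ and $X\in J$ are therefore the entries of a product of an $r\times d$ and a $d\times c$ zero-one matrix. Cut it into $h$ products with inner dimension $d/h$. By Lemma \ref{lem:shape} with $\beta=1$, they take total time $\Ot(\Phi(r,c))$. Now \eqref{eq:member} with $X'=Z$ tells us which pairs have $X\in R_e$.

\paragraph{Summing the terms.}
For $X\in J$, put $t_X=\max\{0,|X|-\ell-h\}$. If $X\in R_e$, then $0\le|X|-|S_e|-t_X\le h$. Define
\[
A_{eX}=
\begin{cases}
\sgn(X)\,(|X|-|S_e|)!/t_X!&\text{if }X\in R_e,\\
0&\text{otherwise,}
\end{cases}
\qquad b_X=t_X!\;a_Z(X).
\]
The required partial sums are the entries of the vector $Ab$. Up to sign, a nonzero $A_{eX}$ is a product of at most $h$ positive integers that are at most $d$. It has $O(h\log d)$ bits and is computed in time $\Ot(h)$. Each $b_X$ is nonnegative, has $O(d\log d)$ bits, and is computed in time $\Ot(d)$.

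Write each $b_X$ in base $d^h$, which is a power of two. The digits form a $c\times O(d/h)$ matrix. Multiply $A$ by this matrix, and recombine each row of the result by propagating carries. By Lemma \ref{lem:shape} with $\beta=O(h\log d)$, the product takes time $\Ot(\Phi(r,c))$. Forming the two factors and recombining the result cost $\Ot(h)$ per matrix entry, which is within the same bound. \qed

\section{Proof of Theorem \ref{thm:main}}

The product \eqref{eq:prod} has $O(p\log p)$ bits and is computed in time $\Ot(p)$ along a balanced tree. It suffices to treat one chain component, with $n$ vertices, in time $\Ot(n\,d^{\gamma+\eps})$. Its tree $T$ has fewer than $2n$ edges, and $\sum_Z|U_Z|=O(n\log p)$.

\paragraph{Correctness.}
We show by induction along the processing order that every $q_e$ is computed exactly. Suppose that this holds for the edges before $e$. Then every available $a_Z(X)$ is correct, and the corresponding fraction $W(X)/W(Z)$ is known exactly.

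Let $Z=Z_e$, and let $e$ be the $i$th row of its batch. All edges of $R_e$ precede $e$, and $Z\in R_e$. So every $X\in R_e$ is a column of the batch with $\tau(X)\le i$. Exactly one scheduled block has $e$ as a row and $X$ as a column. That block has been evaluated by the time $y_e$ is used. Moreover, all its columns were available when it was evaluated, because its interval begins no earlier than $\tau(X')$ for each of its columns $X'$. The accumulated value is therefore the number $y_e$ of \eqref{eq:y}.

Take $v\in S_e$. Then $R_e\subseteq T_v$, so $|R_e|<2d$. By Theorem \ref{thm:rec},
\[
\Big|2^{-B}y_e-\frac{W(S_e)}{W(Z)}\Big|\le|R_e|\;d!\;2^{-B}<\frac1{2(d!)^2}.
\]
Both $S_e$ and $Z$ lie in $T_v$, so the fraction has denominator at most $d!$ by Lemma \ref{lem:short}. Proposition \ref{prop:arith} recovers it in time $\Ot(d)$. Dividing by the known fraction $W(K_e)/W(Z)$ gives $q_e$. This completes the induction, and Lemma \ref{lem:assemble} gives $\Size(G)$.

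\paragraph{Cost of the blocks.}
Consider a batch with $r$ rows, $c$ columns and cost function $\Phi$. By its construction and Lemma \ref{lem:short}, $c$ is in the range of $\Phi$. The same then holds for its scheduled blocks. Each row and each column lies in $O(\log p)$ of these blocks, and $\Phi$ is linear. By Lemma \ref{lem:block}, they take total time $\Ot(\Phi(r,c))$.

Now fix a node $Z$ and a window $[\ell,\ell+h)$, with edge set $F\neq\emptyset$. If $|C_Z|\le dg$, the single batch costs
\[
\Ot\big((|F|+|C_Z|/h)\,d^{\gamma+\eps}\big).
\]
Suppose that $|C_Z|>dg$. Each $S_e$ with $e\in F$ contains at least $\ell$ of the at most $d$ vertices of $Z$. So each greedy step removes at least a fraction $\ell/d$ of the remaining edges, and there are $O((d/\ell)\log p)$ batches. A batch with $r$ rows has $\Phi_2\le(r+2hg)\,d^{\gamma+\eps}$. Together, these batches cost
\[
\Ot\Big(\big(|F|+\tfrac h\ell\,dg\big)d^{\gamma+\eps}\Big)
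\le\Ot\Big(\big(|F|+\tfrac h\ell\,|C_Z|\big)d^{\gamma+\eps}\Big).
\]
Each edge of $T$ belongs to exactly one set $F$. Summing over the windows by \eqref{eq:windows}, and then over $Z$, gives $\Ot(n\,d^{\gamma+\eps})$.

\paragraph{Remaining costs.}
For each $Z$, a traversal of $C_Z$ in time $\Ot(d\,|C_Z|)$ finds the lists $C_Z\cap T_v$ for $v\in Z$, and the step at which each $a_Z(X)$ becomes available. Keeping a counter for each vertex of $Z$, the greedy choices for a set $F$ take time $\Ot(d\,|F|)$. The schedule of a batch is prepared in time $\Ot(r+c)$, which is within $\Ot(\Phi(r,c))$.

When $a_Z(X)$ becomes available, we obtain $W(X)/W(Z)$ from the fraction of the neighbor of $X$ towards $Z$, by one multiplication and a reduction to lowest terms. Values that become available together are handled in order of distance from $Z$. By Lemma \ref{lem:short}, this takes time $\Ot(d)$ per pair $(Z,X)$. The preprocessing of Lemma \ref{lem:block}, the recovery of the ratios and the evaluation of \eqref{eq:size} take time $\Ot(nd)$ in all. Since $\gamma\ge3/2$ and $d\le4\Delta$, the theorem follows. \qed

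\section{Proof of Corollary \ref{cor:main}}

Take $\rho=1/2$. By symmetry, homogeneity and Proposition \ref{prop:mm}(i), the three terms of \eqref{eq:gamma} satisfy
\[
\tfrac12\,\omega(1,2,1)\le\tfrac{25}{16},\qquad
\omega(1,\tfrac12,1)-\tfrac12\le\tfrac32,\qquad
\tfrac32\big(\omega(1,\tfrac23,1)-1\big)\le\tfrac32\big(\tfrac23+\tfrac38\big)=\tfrac{25}{16}.
\]
The bound $O(p^{2.57})$ follows from $\Delta<p$ and $1+25/16=2.5625$.

For the last statement, take $\rho=2/5$. By convexity and Proposition \ref{prop:mm}(ii),
\[
\omega(1,\tfrac57,1)\le\tfrac67\cdot2.1528+\tfrac17\cdot2.2207=2.1625.
\]
The three terms are then at most $1.6251$, $1.6093$ and $\tfrac75\cdot1.1625=1.6275$. \qed

\section{Proof of Theorem \ref{thm:clique}}

Let $G$ be a UCCG with $m\le p$ maximal cliques, each of size at most $k$.

\begin{claim}
\label{cl:ratio}
For any two cliques $Y_1,Y_2$, the fraction $W(Y_1)/W(Y_2)$ can be computed in time $2^{O(k)}\Ot(m)$.
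\end{claim}

\begin{proof}
\emph{The linear system.} Introduce an unknown $w_Y$ for every clique $Y$. For every clique $Y$ and every $Y$-flower $R$, impose the equation
\begin{equation}
\label{eq:system}
\sum_{X\in R}\sgn(X)\big((|X|-|Y|)!\,w_X-w_Y\big)=0.
\end{equation}
By \eqref{eq:euler}, this is relation \eqref{eq:rec}, so $W$ is a solution.

Every solution $w$ is a multiple of $W$. To see this, we show by downward induction on $|S_e|$ that $w/W$ has the same value at both ends of $e$. By induction, $w/W$ is constant on $R_e$, and the equation of $(S_e,R_e)$ gives the same value at $S_e$. So $w/W$ is constant on $T$. A clique that is not a label is not maximal. It therefore has a flower, whose equation gives the same value again.

Call $T_Y$ the \emph{region} of the unknown $w_Y$, and call $R$ the region of equation \eqref{eq:system}. Regions are subtrees. A node lies in the regions of at most $2^k$ unknowns and $2^k$ equations. The term of an equation indexed by $X$ involves only unknowns whose regions contain $X$. The system is constructed in time $2^{O(k)}\Ot(m)$ by listing and sorting the subsets of all labels.

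\emph{An order with small cuts.} List the nodes of $T$ in depth-first preorder, always visiting a child with a largest subtree last. Consider a prefix of this list, ending at $X$. A node of the prefix with a neighbor outside the prefix is either $X$ or a proper ancestor of $X$ with an unvisited child. In the second case, the child subtree containing $X$ has at most half the size of the ancestor's subtree. So there are $O(\log p)$ such nodes. A subtree that meets both an interval $I$ of the list and its complement contains such a node for one of the two cuts at the ends of $I$.

\emph{Elimination.} Call an unknown or an equation \emph{active} for $I$ if its region meets $I$. Call it \emph{open} if, in addition, its region is not contained in $I$. We also declare $w_{Y_1}$ and $w_{Y_2}$ open whenever they are active. By the preceding paragraph, $O(2^k\log p)$ unknowns and equations are open.

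Let the active unknowns range over all rational assignments that satisfy the active equations that are not open. For each assignment, record the values of the open unknowns and, for every open equation, the sum of its terms with $X\in I$. The recorded vectors form a linear subspace $L_I$. We store its basis in reduced row echelon form, with entries in lowest terms.

For a single node, $L_I$ is computed directly. Suppose that $I$ is the disjoint union of consecutive intervals $I_1,I_2$. An unknown or equation that is active for both is open for both. Hence $L_I$ is obtained from $L_{I_1}\times L_{I_2}$ by the following linear operations: equate the two copies of each shared unknown; add the two partial sums of each shared equation; require the sum to be zero for each equation that is no longer open; and drop all coordinates that are no longer open. This is linear algebra in dimension $O(2^k\log p)$.

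It remains to bound the lengths of the numbers. The space $L_I$ is the image, under an integer matrix, of the kernel of another integer matrix. Both matrices have dimensions $O(2^k|I|)$ and entries of $O(k\log k+\log p)$ bits. By Cramer's rule and Hadamard's inequality, $L_I$ is spanned by integer vectors whose entries have $2^{O(k)}\Ot(|I|)$ bits. Choose a basis among them. The entries of the reduced echelon basis are quotients of its minors, which have order $O(2^k\log p)$. They therefore have $2^{O(k)}\Ot(|I|)$ bits as well.

It follows that one merge, done by clearing denominators and fraction-free Gaussian elimination, takes time $2^{O(k)}\Ot(|I|)$. Merging along a balanced binary tree of intervals takes time $2^{O(k)}\Ot(m)$. For the whole list, only $w_{Y_1}$ and $w_{Y_2}$ are open, and $L_I$ is the line spanned by their values under $W$.
\end{proof}

We now compute $W_G(Y)$ for any given clique $Y$. If $m=1$, it equals $(|V(G)|-|Y|)!$. Otherwise, root the clique tree at a centroid $K$. By \eqref{eq:branches},
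\[
W_G(Y)=\frac{W_G(Y)}{W_G(K)}\prod_{K'}W_{G_{K'}}(S_{K'}),
\]
where $K'$ ranges over the children of $K$. Compute the fraction by Claim \ref{cl:ratio} and the other factors recursively, and multiply along a balanced tree. These other factors have $\Ot(km)$ bits in total. Each $G_{K'}$ is a UCCG with at most $m/2$ maximal cliques, and together they have $m-1$. So the recursion has $O(\log p)$ levels, each costing $2^{O(k)}\Ot(m)$. Taking $Y=\emptyset$ in every chain component and applying \eqref{eq:prod} proves the theorem. \qed

\end{appendices}

\begin{thebibliography}{99}

\bibitem{alman}
J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou.
More asymmetry yields faster matrix multiplication.
In \emph{SODA}, 2025. arXiv:2404.16349.

\bibitem{amanov}
A.~Amanov, M.~van den Berg, and J.~Zuiddam.
Multiplying matrices via polynomials: exposition and barriers.
arXiv:2610.30054, 2026.

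\bibitem{andersson}
S.~A. Andersson, D.~Madigan, and M.~D. Perlman.
A characterization of Markov equivalence classes for acyclic digraphs.
\emph{Annals of Statistics}, 25, 1997.

\bibitem{blair}
J.~R.~S. Blair and B.~Peyton.
An introduction to chordal graphs and clique trees.
In \emph{Graph Theory and Sparse Matrix Computation}. Springer, 1993.

\bibitem{brent}
R.~P. Brent and P.~Zimmermann.
\emph{Modern Computer Arithmetic}. Cambridge University Press, 2010.

\bibitem{bcs}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi.
\emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{fischer}
M.~J. Fischer and L.~J. Stockmeyer.
Fast on-line integer multiplication.
\emph{Journal of Computer and System Sciences}, 9, 1974.

\bibitem{ganian}
R.~Ganian, T.~Hamm, and T.~Talvitie.
An efficient algorithm for counting Markov equivalent DAGs.
In \emph{AAAI}, 2020.

\bibitem{ghassami}
A.~Ghassami, S.~Salehkaleybar, N.~Kiyavash, and K.~Zhang.
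Counting and sampling from Markov equivalent DAGs using clique trees.
In \emph{AAAI}, 2019. arXiv:1802.01239.

\bibitem{hauser}
A.~Hauser and P.~B\"uhlmann.
Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs.
\emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem{he}
Y.~He, J.~Jia, and B.~Yu.
Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs.
\emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem{lauritzen}
S.~L. Lauritzen.
\emph{Graphical Models}. Oxford University Press, 1996.

\bibitem{li}
B.~Li.
Semidirect sums of tensors and the matrix multiplication exponent.
arXiv:2611.04175, 2026.

\bibitem{lrt}
R.~J. Lipton, D.~J. Rose, and R.~E. Tarjan.
Generalized nested dissection.
\emph{SIAM Journal on Numerical Analysis}, 16, 1979.

\bibitem{liu}
L.~Liu, S.~He, and J.~Guo.
An improved Clique-Picking algorithm for counting Markov equivalent DAGs via super cliques transfer.
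In \emph{ICML}, PMLR 267, 2025.

\bibitem{lotti}
G.~Lotti and F.~Romani.
On the asymptotic complexity of rectangular matrix multiplication.
\emph{Theoretical Computer Science}, 23, 1983.

\bibitem{openai}
OpenAI.
An upper bound of 9/4 for the matrix multiplication exponent.
Preprint, github.com/openai/math, 2026.

\bibitem{schonhage}
A.~Sch\"onhage.
Schnelle Berechnung von Kettenbruchentwicklungen.
\emph{Acta Informatica}, 1, 1971.

\bibitem{storjohann}
A.~Storjohann.
The shifted number system for fast linear algebra on integer matrices.
\emph{Journal of Complexity}, 21, 2005.

\bibitem{talvitie}
T.~Talvitie and M.~Koivisto.
Counting and sampling Markov equivalent directed acyclic graphs.
In \emph{AAAI}, 2019.

\bibitem{uznanski}
P.~Uzna\'nski.
Rectangular matrix multiplication from polynomial products.
arXiv:2610.10494, 2026.

\bibitem{verma}
T.~Verma and J.~Pearl.
Equivalence and synthesis of causal models.
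In \emph{UAI}, 1990.

\bibitem{wbl}
M.~Wien\"obst, M.~Bannach, and M.~Li\'skiewicz.
Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications.
\emph{Journal of Machine Learning Research}, 24, 2023. Preliminary version in \emph{AAAI}, 2021.

\end{thebibliography}

\end{document}
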